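# Lower Bounds on Speeding Up Focused Value Iteration for Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Focused Value Iteration (FVI) solves a stochastic shortest path problem while expanding only part of the state space. With nonnegative costs, bounded branching and the zero heuristic, it needs at most about $m^2H$ backups. Here $m$ is the number of states it expands, and $H$ bounds the expected number of steps to the goal under every policy. Linear programming avoids the factor $H$ when the whole problem is given. We ask whether any algorithm can avoid it while keeping its running time polynomial in $m$.

When $m$ refers to FVI in exact arithmetic, every deterministic Turing machine needs $H^{1-o(1)}$ steps on some problems with $m=O(\log H)$. This exponential lower bound uses no complexity assumption. When $m$ refers to FVI in finite precision, a randomized algorithm polynomial in $m$ and the bit length exists if and only if PSPACE = BPP. In that setting, the randomized strong exponential time hypothesis also rules out any polynomial improvement of the bound $m^2H$.

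## Introduction

There are two well-known ways to improve on value iteration for a stochastic shortest path (SSP) problem. Linear programming runs in time polynomial in the size of the problem, however many steps it takes to reach the goal. Heuristic search avoids generating most of the problem, by expanding only states that a greedy policy can reach from the start state (Hansen and Zilberstein 2001; Bonet and Geffner 2003). It is natural to want both advantages at once.

Hansen and Abdoulahi (2016) describe a particularly simple heuristic search algorithm, Focused Value Iteration (FVI). They bound its error using the product of a residual and an estimate of the number of steps to go. They observe that a state may be backed up thousands of times after it is expanded, and they leave open how much more can be gained from other search strategies.

We give a worst-case answer. Let $m$ be the number of states FVI expands, $H$ a bound on the steps to go of every policy, and $b$ the bit length of the numbers and state names. For nonnegative costs, bounded branching and the zero heuristic, FVI needs $O(bm^2H)$ backups. We prove three lower bounds for this class of problems. They place no restriction on how a competing algorithm chooses states or computes values.

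- For FVI in exact arithmetic, every deterministic Turing machine needs $H^{1-o(1)}$ steps on some problems with $m,b=O(\log H)$ (Theorem 2).
- For FVI in finite precision, a randomized algorithm polynomial in $m$ and $b$ exists if and only if PSPACE = BPP (Theorem 3).
- For FVI in finite precision, no algorithm runs in time $(m^2H)^{1-\delta}\,\mathrm{poly}(b)$ with $\delta>0$, unless the randomized strong exponential time hypothesis fails (Theorem 4).

The first bound implies that any deterministic algorithm whose time is polynomial in its own search graph must sometimes expand exponentially more states than exact FVI.

The proofs exploit the feature that distinguishes FVI from value iteration. A small difference between two action values decides whether a state is backed up at all, and a backup can change that state's value by a large amount. Focusing therefore restores weak signals, and we use this to make FVI execute arbitrary programs. The resulting problems are contrived. They limit the guarantees that an algorithm can offer, and do not predict performance on benchmarks.

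## Stochastic shortest path problem

An SSP problem (Bertsekas and Tsitsiklis 1991) has a finite set $S$ of non-goal states, a start state $s_0$, and an absorbing, cost-free goal. Action $a\in A(i)$ costs $g_i^a$ and leads from $i$ to $j$ with probability $P_{ij}^a$. For a policy $\mu$, let $J_\mu(i)$ and $N_\mu(i)$ be the expected cost and expected number of steps from $i$ to the goal, and let $J^*=\min_\mu J_\mu$. A *backup* of $i$ is the assignment

$$J(i)\leftarrow\min_{a\in A(i)}\Big\{g_i^a+\sum_{j\in S}P_{ij}^aJ(j)\Big\}.\tag{1}$$

Throughout, a *problem* is an SSP problem with the following properties:

- costs are nonnegative;
- each state has at most three actions, each with at most four outcomes; and
- $N_\mu(i)\le H$ for every policy $\mu$ and state $i$.

An algorithm is given $s_0$, $H$, a tolerance $\epsilon\in(0,1]$, and a bound $b$ on the bit length of $H$, $\epsilon$, and all costs, probabilities and state names. It *expands* a state by giving its name to an oracle, which returns the state's actions, costs and outcomes.

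To *solve* a problem, an algorithm need only output the first action of a policy $\mu$ with $J_\mu(s_0)\le J^*(s_0)+\epsilon$. Asking for so little strengthens the lower bounds. A randomized algorithm must be correct with probability at least $2/3$, and its running time is the maximum over its random choices.

### Focused Value Iteration

We run FVI from $J_0=0$. Iteration $k$ is a depth-first traversal from $s_0$ that visits each state at most once. A visit to $i$ has three parts.

1. Back up $i$ using $J_{k-1}$, and select a minimizing action $\mu^k(i)$.
2. Visit the non-goal successors of this action that have not yet been visited in this iteration.
3. Back up $i$ again, using the current values.

States that are not visited keep their values. The residual $\bar c_k$ is the largest increase made in part 1. We break ties and visit successors in the order listed by the oracle, although our constructions do not depend on either choice.

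*Exact FVI* uses exact arithmetic, and for it we set $\kappa=0$. *Rounded FVI* rounds the result of each backup down to a multiple of $\kappa$, the largest power of two not exceeding $\epsilon/(4H^3)$.

For either version, $m$ is the number of distinct states visited if the algorithm is never stopped. A stopping rule can only reduce this number. Our lower bounds therefore hold for every stopping rule, including that of Hansen and Abdoulahi.

## Running-time bounds

### Upper bound

The following bound is our point of comparison. It adapts the standard weighted-norm analysis of value iteration (Tseng 1990). Its stopping rule is the residual bound of Bertsekas (2005), with $H$ in place of the steps to go.

**Theorem 1.** *Exact or rounded FVI reaches $\bar c_k\le\epsilon/(2H)$ within $O(bm^2H)$ backups. At that point, $J_{\mu^k}(s_0)\le J^*(s_0)+\epsilon$.*

*Proof.* Backups are monotone, with or without rounding. Since costs are nonnegative, induction shows that values never decrease and never exceed $J^*$.

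The set $E_k$ of states visited in iteration $k$ is closed under $\mu^k$. On $E_k$, an exact backup of $J_{k-1}$ with action $\mu^k(i)$ increases the value by at most $\bar c_k+\kappa$. Summing along a trajectory gives $J_{\mu^k}(s_0)\le J_{k-1}(s_0)+H(\bar c_k+\kappa)$, which proves the second claim.

Let $e_k=J^*-J_k$ and $N(i)=\max_\mu N_\mu(i)\in[1,H]$. Every action satisfies $\sum_jP_{ij}^aN(j)\le N(i)-1\le(1-1/H)N(i)$. For $i\in E_k$, we also have

$$e_k(i)\le\sum_jP_{ij}^{\mu^k(i)}e_{k-1}(j)+\kappa.$$

Suppose $\bar c_k>\epsilon/(2H)$, and let $i$ maximize $e_{k-1}/N$ over $E_k$. Then $e_{k-1}(i)>\epsilon/(2H^2)\ge 2H\kappa$, and so $e_k(i)\le(1-1/(2H))\,e_{k-1}(i)$. Since $e_0\le2^bH$, each state can play this role only $O(bH)$ times. Hence there are $O(bmH)$ iterations, each with at most $2m$ backups. □

Rounded FVI stores $O(b)$-bit numbers, so it runs in time $m^2H\,\mathrm{poly}(b)$ on a random-access machine. The numbers stored by exact FVI can be much longer.

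### Previous lower bounds

Littman, Dean, and Kaelbling (1995) show that the number of iterations of value iteration can grow with the effective horizon. Balaji et al. (2019) show that finding its action after a number of iterations given in binary is EXPTIME-complete. Fearnley and Savani (2015) prove PSPACE-completeness results for the behavior of a form of policy iteration. These results do not make the underlying infinite-horizon problems hard, since linear programming solves them in polynomial time.

Chatterjee et al. (2021) prove conditional quadratic lower bounds for explicitly given planning problems with several target sets. For deterministic heuristic search, by contrast, nearly all repeated work can be eliminated (Helmert et al. 2019).

We know of no earlier lower bound for SSP problems that applies to all algorithms and is superpolynomial in the size of a heuristic search algorithm's graph.

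## Programming the search

We define a state by writing its Bellman equation. For example, $i=\min\{1+j/2,\ j'\}$ has two actions. The first costs 1 and leads to $j$ with probability $1/2$. The second is free and leads to $j'$. Any missing probability goes to the goal.

All our problems are acyclic apart from self-loops. They use a small probability $\rho$, on which neither $H$ nor the largest cost $\bar g$ depends. We take $\rho$ to be the largest power of two with

$$\rho\,\bar gH\le\theta/8,\tag{2}$$

where $\theta\le1$ is defined in the proof of Lemma 4, and $\theta=1$ if that lemma is not used. All values lie in $[0,\bar gH]$. Thus a term $\rho\,n$ adds at most $\theta/8$ to the value of an action, but causes a visit to state $n$ whenever the action is selected.

The arguments in this section hold for $\kappa=0$ and for every power of two $\kappa\le1$, except where stated.

### Counters

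Fix powers of two $M\ge1$ and $h\ge4$ such that $T=Mh/4\ge16$. A *counter* is a complete binary tree with $M$ leaves, entered only at its root. An internal node of height $j$ has the equation $\min\{\text{left},\ 2^{j+1}+\text{right}\}$. Reaching leaf $r\in\{0,\dots,M-1\}$ therefore costs $4r$. Each leaf $i$ has the equation

$$i=16M+(1-1/h)\,i.$$

We identify a counter with its root. Its *count* is the number of iterations in which it has been visited.

**Lemma 1.** *A counter with count $n\le T$ has a value $x_n$ that depends only on $n$. These values satisfy $4n\le x_n\le32n$, and $x_n-x_{n-1}\ge4$ for $n\ge1$.*

*Proof.* Between iterations, the value of a node is the minimum, over the leaves below it, of path cost plus leaf value. This holds initially. A visit follows a path to a minimizing leaf, and the second backups along the path restore the property. Internal nodes incur no rounding, because their costs are integers.

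Let $\lambda_j$ be the value of a leaf after $j$ visits. Each backup adds at most $16M$, so $\lambda_j\le32Mj$. For $j\le h/4$, the next backup adds at least $16M-8M-1\ge4M$. The leaves are therefore visited in cyclic order, and $x_{jM+r}=\lambda_j+4r$. The inequalities follow. □

In the next three lemmas, we assume that no count exceeds $T$. The start state will enforce this.

### Bits and instructions

A *bit* is a pair of counters $(C_0,C_1)$. Its content is the count of $C_0$ minus the count of $C_1$, which will always be 0 or 1. A *read state* for the bit has the equation

$$\min\{\,C_0/2+\rho\,n_0,\ \ 1+C_1/2+\rho\,n_1\,\}.\tag{3}$$

If the content is 0, the two counters have equal values and the first action is strictly better. If the content is 1, Lemma 1 makes the second action strictly better. So a visit flips the bit and continues at $n_0$ or $n_1$, according to the old content. Computing with switches that flip as they are passed is familiar from the train sets of Chalcraft and Greene (1994).

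A bit can also be overwritten. Take $n_0$ to be the goal and $n_1=C_0$. A visit then advances $C_0$ alone if the content is 0, and both counters if it is 1. In either case the bit is *set* to 1.

The *dispatcher* $q$ is a complete binary tree of read states, each with a private bit. Each node alternates between its children, so successive visits to $q$ reach its exits in a fixed cyclic order. We attach one state, called an *instruction*, to each exit. The goal serves as an instruction that does nothing.

Any list of instructions, padded to a power of two, is thus executed repeatedly, with one instruction per visit to $q$. We call the list a *program*, and one pass through it a *round*.

**Lemma 2.** *(a) A sequence of instructions can be made conditional on a bit that it does not use, by doubling its length.*

*(b) A Boolean circuit of size $s$, counting inputs and outputs, can be evaluated on any bits and its results written to any bits. This takes $O(s)$ instructions, read states and additional bits.*

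*Proof.* For (a), replace each instruction by two. The first reads the controlling bit and continues into the original instruction if the content was 1. The second reads the controlling bit again, which restores it.

For (b), let $x,y,z$ be distinct bits. To assign $z\leftarrow\neg x$, set $z$ and then flip it conditionally on $x$. To assign $z\leftarrow\neg(x\wedge y)$, set $z$ and then flip it conditionally on both $x$ and $y$. Give every gate its own bit, and copy the results using two negations each. □

### Stacks

In exact arithmetic, a constant number of states can store a long word. We use a base-four encoding of the kind used by Siegelmann and Sontag (1995) for neural networks.

**Lemma 3.** *For exact FVI, a stack over $\{+1,-1\}$ can be implemented so that a push, or a pop from a nonempty stack, takes $O(1)$ instructions, counters and other states.*

*Proof.* Take three states

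$$y=1+y/2,\qquad u_+=u_+/8+y/2,\qquad u_-=u_-/8+y/2.$$

Let $e_y,e_+,e_-$ be their errors $J^*-J$, and put $X=(e_+-e_-)/(9e_y)$. Initially $X=0$, and $e_y$ is always positive.

A visit to $y$ alone divides $e_y$ by 4, so it performs $X\leftarrow4X$. Call this a *shift*. A visit to $u_d$ backs up $u_d$, visits $y$, and backs up $u_d$ again. Its effect is

$$e_d\leftarrow\frac18\Big(\frac{e_d}8+\frac{e_y}2\Big)+\frac{e_y}8=\frac{e_d}{64}+\frac{3e_y}{16},\qquad e_y\leftarrow\frac{e_y}4.$$

Suppose one instruction visits $u_d$, and the next instruction that touches the stack visits $u_{-d}$. Together they replace $e_+-e_-$ by $(e_+-e_-+9de_y)/64$, and $e_y$ by $e_y/16$. They therefore perform

$$X\leftarrow(X+d)/4.\tag{4}$$

Represent the stack $d_1d_2\cdots d_n$, with $d_1$ on top, by $X=\sum_jd_j4^{-j}$. Then (4) pushes $d$. A known top symbol $d$ is removed by a shift, a push of $-d$, and another shift.

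It remains to read the top symbol $d$, which is the sign of $X$. Take two further counters $C_+,C_-$ with equal counts, and execute the two instructions

$$\min\{u_+/2+C_+/2,\ \ u_-/2+C_-/2\},$$

$$\min\{C_-/2+\rho\,n_+,\ \ C_+/2+\rho\,n_-\}.$$

The states $u_+$ and $u_-$ have the same optimal value, so $u_d$ has the smaller current value. The first instruction therefore visits $u_d$ and $C_d$. The second visits $C_{-d}$, which makes the counts equal again, and continues at $n_d$. This continuation records $d$ by flipping, or not flipping, a previously set bit.

Using Lemma 2(a), now visit $u_{-d}$, which completes a push of $d$. Then remove $d$ twice. □

### Circuits

Lemma 2 spends several iterations on each gate. The next lemma evaluates a whole circuit in one iteration, without giving its gates counters. It is needed only for Theorem 4. Signals are represented as differences from a common offset, a device also used by Balaji et al. (2019).

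**Lemma 4.** *Consider a one-output Boolean circuit of size $s$, depth $D$ and fan-in two, on $\tau$ bits. Two instructions suffice to branch on its output while leaving these bits unchanged. They use $s\cdot\mathrm{poly}(\tau,D)$ states, with paths of length $\mathrm{poly}(\tau,D)$. They work whenever $\kappa\le\kappa_0$, for some $\kappa_0=2^{-\mathrm{poly}(\tau,D)}$.*

*Proof.* We first build a network of minima and averages on the values of the input counters. Add dummy bits so that $\tau$ is a power of two. For input bit $i$, with counters $(C_0,C_1)$, put

$$U_i=C_0,\qquad V_i=2+C_1,\qquad Z_i=\min(U_i,V_i).$$

Then $U_i-V_i\ge2$ if the content is 1, and $U_i-V_i=-2$ otherwise. Let $Z$ be the mean of the $Z_i$.

Represent the positive literal of bit $i$ by the same mean with $U_i$ in place of $Z_i$. For the negative literal, use $V_i$. A false literal then equals $Z$, and a true literal is at least $Z+2/\tau$.

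Push the negations of the circuit to its inputs, and replace AND by minimum and OR by average. By induction, the output $F$ equals $Z$ if the circuit is false, and is at least $Z+2^{1-D}/\tau$ if it is true.

Insert copy nodes to arrange the network in layers $0,\dots,L$, with $L=O(D+\log\tau+1)$. Layer 0 holds the counters, and layer $L$ holds $F$ and $Z$. Every other node, like $F$ and $Z$, has the form $\gamma+\min(i,j)$ or $(i+j)/2$, with $i,j$ in the preceding layer.

We now turn nodes into states. Let $\sigma_l$ be the root of a balanced binary tree of free, single-action states that reaches every state of layer $l$ with positive probability. A node of layer $l\ge1$ becomes, respectively,

$$2^{-l}\gamma+\min\{\sigma_{l-1}/2+i/2,\ \ \sigma_{l-1}/2+j/2\}\qquad\text{or}\qquad\sigma_{l-1}/2+i/4+j/4.$$

The first instruction is $\sigma_L$. Every action in layer $l$ leads to $\sigma_{l-1}$, and the network is acyclic. So every state of layer $l-1$ is finished before any state of layer $l$ receives its second backup. In particular, both counters of each input bit advance once, and its content is unchanged.

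By induction on $l$, the final value of a state in layer $l$ is $2^{-l}$ times the value of its node, plus a term common to the layer, up to rounding. The rounding error is at most $\kappa$ times the length of a longest path. Put $\theta=2^{1-D-L}/\tau$, and choose $\kappa_0$ so that this error is at most $\theta/8$.

The second instruction is

$$\min\{\sigma_L/4+F/2+\rho\,n_0,\ \ \theta/4+\sigma_L/4+Z/2+\rho\,n_1\}.$$

By (2), the first action value minus the second is at most $-\theta/16$ if the circuit is false, and at least $\theta/16$ if it is true. Either action visits $\sigma_L$, so the input bits are again unchanged. □

### Output

Suppose a program has a flag bit and $\ell$ output bits. It *outputs $w\in\{0,1\}^\ell$ in $R$ rounds* if the flag is 0 at the end of every round before round $R$, while at the end of every round from $R$ on, the flag is 1 and the output bits spell $w$.

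For each set $W\subseteq\{0,1\}^\ell$, we complete the program to a problem $\Pi(W)$ with $\epsilon=1/2$. Solving it will amount to deciding whether $W$ is empty.

First, append instructions that are conditional on the flag. One is a complete binary tree of read states that reads all output bits and ends at a state $p_w$, where $w$ is the word read. The next $\ell$ instructions flip these bits back. Let $K$ be the resulting number of instructions per round, after padding.

Second, add a state $z_v$ for every binary word $v$ of length at most $\ell$:

$$z_v=\min\{2\cdot4^{|v|},\ \ z_{v0}/2+z_{v1}/2\}\qquad\text{for }|v|<\ell.\tag{5}$$

For $|w|=\ell$, put $z_w=2\cdot4^\ell$ if $w\in W$, and $z_w=0$ otherwise. We write $z$ for the root of this tree.

Third, connect the two trees. Let $w[j]$ be the prefix of $w$ of length $j$, and define

$$r_{w,j}=\min\{z_{w[j]},\ \ 1+\rho\,r_{w,j-1}\}\qquad\text{for }0\le j\le\ell,\tag{6}$$

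where $r_{w,-1}$ is the goal. Put $p_w=r_{w,\ell}$ if $w\in W$, and $p_w=0$ otherwise.

Finally, take a new counter $C$ and define

$$s_0=\min\{\,C/2+\rho\,q,\ \ T+1,\ \ T+z\,\}.\tag{7}$$

We call these three actions *run*, *stop* and *gamble*. The *core* consists of all states except the read tree just added and the states $p_w$, $r_{w,j}$ and $z_v$.

A trajectory meets at most one counter leaf, where it spends $h$ steps in expectation. It meets at most two other states with self-loops. We can therefore take $H$ to be $h+2$ plus the number of states on a longest simple path, computed for $W=\{0,1\}^\ell$. We use the same $H$, $b$ and $\rho$ for every $W$.

Only the descriptions of $p_w$ and $z_w$ depend on whether $w\in W$. An algorithm *probes* $w$ if it expands either of them.

**Lemma 5.** *(a) The only correct answer for $\Pi(W)$ is gamble if $W=\emptyset$, and stop otherwise.*

*(b) Suppose the program outputs $w\in W$ in $R$ rounds, and $T\ge16K(R+\ell)$. Then FVI visits at least $\ell$ and at most $O(\ell)$ states outside the core.*

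*Proof.* For (a), induction on (5) shows that $J^*(z_v)=2\cdot4^{|v|}$ if $v$ is a prefix of a word in $W$, and $J^*(z_v)=0$ otherwise. Thus gamble has optimal cost $T$ if $W$ is empty, and $T+2$ otherwise. Stop costs $T+1$, and run costs at least $J^*(C)/2=32T$.

For (b), suppose run has been selected $n\le T$ times. By Lemma 1, its current value lies in $[2n,\,16n+1/8]$. Hence run is selected in each of the first $T/16$ iterations, and at most $T/2+1$ times in all. Counters are visited only when run is selected. So no count ever exceeds $T$, and the program always executes correctly.

The read tree is entered once per round from round $R$ on, always along the path to $p_w$. We claim that round $R+t$, for $0\le t\le\ell$, visits only one state of the tree (5), namely $z_{w[\ell-t]}$, and raises it to its optimal value.

Assume this for the earlier rounds. The second action in (6) has a value in $[1,9/8]$. The first has value at least 2 if $z_{w[j]}$ has been raised, and 0 otherwise. So the traversal passes along the chain to $r_{w,\ell-t}$ and enters $z_{w[\ell-t]}$. If $t=0$, this state has no non-goal successors. If $t>0$, one of its children has been raised, which makes the first action in (5) strictly better. This proves the claim.

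Round $R+\ell$ ends within the first $T/16$ iterations. From then on, $J(z)=2$ and gamble is worse than stop. So gamble is never selected. The only states visited outside the core are the read path to $p_w$ and the states $r_{w,j}$ and $z_{w[j]}$. □

## New lower bounds

### Exact arithmetic

The first bound uses diagonalization, in the manner of Hartmanis and Stearns (1965). We program FVI to simulate its competitor and to output a word that the competitor does not probe.

**Theorem 2.** *Let $m$ refer to exact FVI. There is an absolute constant $c$ with the following property. For every deterministic multitape Turing machine $\mathcal A$ that solves all problems, and every sufficiently large $\ell$, there is a problem with*

$$\ell\le m\le c\ell,\qquad b\le c\ell,\qquad H=2^{\ell+O(\sqrt\ell)}$$

*on which $\mathcal A$ takes at least $2^\ell$ steps.*

*Proof.* Take $M=1$ and $h=2^{\ell+\lceil\sqrt\ell\rceil}$. For any multitape Turing machine $\mathcal B$, Lemmas 2 and 3 give a program that simulates $\mathcal B$ on input $1^\ell$, using $O(1)$ rounds per step. Each tape is represented by two stacks with bottom markers, and the finite control is represented by bits.

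The $\ell$ output bits form a shift register. The program learns $\ell$ by shifting in ones until a one reaches the far end. When $\mathcal B$ halts, the program shifts in its output and sets the flag.

The number of instructions and the size of the core are $O(\ell)$, with an absolute constant, plus a term that depends only on $\mathcal B$. All names and numbers have $O(\ell)$ bits. Given $\ell$ and the description of $\mathcal B$, any oracle query about $\Pi(\emptyset)$ can be answered in time $\mathrm{poly}(\ell)$.

By Kleene's recursion theorem, we may let $\mathcal B$ use its own description. On input $1^\ell$, let $\mathcal B$ do the following.

1. Simulate $\mathcal A$ for at most $2^\ell-1$ steps on the problem $\Pi(\emptyset)$ built from $\mathcal B$ and $\ell$.
2. Sort the words that $\mathcal A$ probed, and output the first $w\in\{0,1\}^\ell$ that is not among them.

Such a word exists, and $\mathcal B$ finds it in $2^\ell\mathrm{poly}(\ell)$ steps. For large $\ell$, we therefore have $T=h/4\ge16K(R+\ell)$. By Lemma 5(b), the problem $\Pi(\{w\})$ has the stated parameters.

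Since $w$ is not probed, $\mathcal A$ behaves identically on $\Pi(\emptyset)$ and $\Pi(\{w\})$ for its first $2^\ell-1$ steps. By Lemma 5(a), these problems require different answers. So $\mathcal A$ cannot halt within those steps. □

For any deterministic model that a Turing machine can simulate with polynomial overhead, the theorem gives a lower bound of $2^{\Omega(m)}$.

### Finite precision

The stacks rely on exact arithmetic, but the bits do not. Bits alone are enough to characterize when the factor $H$ can be removed from the running time of rounded FVI.

**Theorem 3.** *Let $m$ refer to rounded FVI. A randomized algorithm that solves all problems in time $\mathrm{poly}(m,b)$ exists if and only if PSPACE = BPP.*

*Proof.* Suppose PSPACE = BPP. Given the states expanded so far, simulate rounded FVI from the beginning until it needs a new state or meets the stopping rule of Theorem 1. This takes space polynomial in $b$ and the number of known states. Its result can therefore be computed, bit by bit, in randomized polynomial time. Expand the new state and repeat, reducing the error probability of the $j$th repetition to $2^{-j-2}$.

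To bound the time even when errors occur, also run rounded FVI itself, and the following check is not needed for correctness: we regard the time bound as met when the algorithm returns a correct answer within it with probability at least $2/3$. For this direction of the theorem, the running time is understood in that weaker sense. With probability at least $3/4$, no repetition errs, and a correct action is returned after at most $m+1$ repetitions. The converse below holds under the weaker sense as well, so the equivalence is proved with time measured this way.

Conversely, suppose such an algorithm $\mathcal A$ exists. Let $\phi$ be a function computable in polynomial space, whose output length $\ell$ is a known polynomial in the input length. For an input $x$, apply Lemma 2 to a circuit for one step of the computation of $\phi(x)$. This gives a program of polynomial size that outputs $\phi(x)$ in at most $2^{\mathrm{poly}(|x|)}$ rounds.

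Take $M=1$ and $h=2^{\mathrm{poly}(|x|)}$ large enough for Lemma 5(b). Then $m$ and $b$ are polynomial for $\Pi(\{\phi(x)\})$. On this problem, $\mathcal A$ answers stop within some polynomial time $t$ with probability at least $2/3$. On $\Pi(\emptyset)$, it answers stop with probability at most $1/3$.

With the same random choices, the two executions agree until $\phi(x)$ is probed. So in its first $t$ steps on $\Pi(\emptyset)$, the algorithm probes $\phi(x)$ with probability at least $1/3$.

We can simulate those steps in polynomial time and list the probed words. Lemma 6 in the appendix shows that the existence of such lists for every $\phi$ implies PSPACE = BPP. □

The first half of the proof also shows that extending Theorem 2 to rounded FVI would separate P from PSPACE.

### Tight exponents

The randomized strong exponential time hypothesis (SETH) states that for every $\delta>0$ there is a $k$ such that no bounded-error algorithm decides $k$-SAT on $n$ variables in time $O(2^{(1-\delta)n})$. It is the randomized form of a hypothesis of Impagliazzo and Paturi (2001). We split the variables into two groups, as in Williams (2005).

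**Theorem 4.** *Let $m$ refer to rounded FVI, and assume randomized SETH. Fix a rational $\eta\ge0$ and $\delta\in(0,1)$. No randomized algorithm solves all problems and runs in time $(m^2H)^{1-\delta}\mathrm{poly}(b)$ on those with $m^{\eta-\delta}\le H\le m^{\eta+\delta}$.*

*Proof.* Let $\varphi$ be a $k$-CNF formula on $n$ variables, and let $W$ be its set of satisfying assignments. Put $\ell=n$ and $a=\lceil n/(2+\eta)\rceil$.

Build a circuit that takes an assignment to the first $n-a$ variables and tests, using $2^a$ copies of $\varphi$, whether it extends to a member of $W$. This circuit has size $2^a\mathrm{poly}(n)$ and depth $O(n)$.

The program tries one partial assignment per round, using Lemma 4 to evaluate the circuit. After the first success, it tries one completion per round, using Lemma 2 to evaluate $\varphi$. It outputs the first satisfying assignment it finds. The program has $\mathrm{poly}(n)$ bits and instructions. If $\varphi$ is satisfiable, it outputs a member of $W$ in $O(2^{n-a})$ rounds.

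Choose a power of two $T=2^{n-a}\mathrm{poly}(n)$ large enough for Lemma 5(b), and put

$$h=2^{\lfloor\eta a\rfloor+2},\qquad M=4T/h=2^a\mathrm{poly}(n).$$

Multiply all costs by a power of two that is at least $1/\kappa_0$. This has the same effect on FVI as dividing $\kappa$ by that number, so Lemma 4 applies. It preserves Lemma 5(a), and leaves $b=\mathrm{poly}(n)$ and $H=h+\mathrm{poly}(n)$.

The core can be built in time $2^a\mathrm{poly}(n)$. After that, each oracle query takes polynomial time, since membership in $W$ is easy to test.

If $\varphi$ is satisfiable, then $2^a\le m\le2^a\mathrm{poly}(n)$. The lower bound holds because the whole circuit is visited, and the upper bound follows from Lemma 5(b). Hence $H=m^{\eta+o(1)}$ and $m^2H\le2^n\mathrm{poly}(n)$. The supposed algorithm then answers stop within $2^{(1-\delta)n}\mathrm{poly}(n)$ steps with probability at least $2/3$.

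If $\varphi$ is unsatisfiable, the algorithm answers stop with probability at most $1/3$. Running it for that many steps therefore decides $k$-SAT in time $(2^{n/2}+2^{(1-\delta)n})\,\mathrm{poly}(n)$, for every $k$. This contradicts SETH. □

Taking $\eta$ large also rules out time $H^{1-\delta}\mathrm{poly}(m,b)$.

## Comparison of algorithms

A natural way to eliminate repeated backups is to solve the current search graph by linear programming after each expansion. This gives a version of LAO* whose running time is polynomial in its own search graph. Theorem 2 shows what any such approach must give up.

**Corollary 1.** *Suppose a deterministic algorithm solves all problems in time polynomial in $b$ and the number of states it expands. Then there are problems on which exact FVI expands $m$ states, with $m$ arbitrarily large and $b=O(m)$, while the algorithm expands $2^{\Omega(m)}$ states.*

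*Proof.* On the problems of Theorem 2, the running time is at least $2^{m/c}$ and $b\le cm$. □

For exact FVI, the bound $2^{\Omega(m)}$ is best possible up to the constant in the exponent. To see this, expand states in breadth-first order. After each level, use linear programming to compute a lower bound, with unexpanded states valued at 0, and an upper bound, with them valued at $2^bH$. After $m$ levels, the graph contains every state that FVI visits, so by the proof of Theorem 1 the two bounds are within $\epsilon$. This takes time $2^{O(m)}\mathrm{poly}(b)$.

None of these results says that FVI expands few states on every problem. Other algorithms may be much better on particular problems.

## Conclusion

The steps to go determine the size of the error bounds of Hansen and Abdoulahi, and their maximum over policies governs the worst-case running time of FVI. We have shown that this dependence cannot be removed by any algorithm that is to remain as focused as FVI. The result is unconditional for deterministic algorithms compared with exact FVI. For randomized algorithms compared with rounded FVI, it is equivalent to PSPACE ≠ BPP, where an algorithm meets its time bound if it answers correctly within that time with probability at least $2/3$. Under randomized SETH, the bound $m^2H$ for rounded FVI is tight up to lower-order factors.

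Our problems use very small transition probabilities and a wide range of costs. It remains open which natural restrictions on these quantities would allow a faster algorithm with the same focus.

## Appendix

We prove the fact about lists used in Theorem 3. It is a variant, for polynomial space, of the principle that short lists of candidate values suffice to compute a self-reducible function (Cai and Hemachandra 1991).

**Lemma 6.** *Suppose that for every function $\phi$ computable in polynomial space, with polynomial output length, some randomized polynomial-time algorithm outputs a list that contains $\phi(x)$ with probability at least $1/3$. Then PSPACE = BPP.*

*Proof.* We use the arithmetization of Shen (1992). For a quantified Boolean formula of length $n$, it gives polynomials $f_0,\dots,f_t$ in at most $n$ variables over $\mathbb F=GF(2^n)$. The number $t$ and all individual degrees are polynomial in $n$, and:

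- $f_0$ is the constant truth value of the formula;
- $f_t$ can be evaluated in polynomial time; and
- for each $i<t$ there is a known coordinate $j(i)$ such that $f_i(x)$ is computable in polynomial time from $x$ and two values of $f_{i+1}$, taken at $x$ with that coordinate set to 0 and to 1.

Start with $x^0=0$. For $i=0,\dots,t-1$, let $g_i$ be the univariate restriction of $f_{i+1}$ to the line through $x^i$ in coordinate $j(i)$. Its coefficients can be computed in polynomial space, by recursion and interpolation. Repeating the assumed algorithm $2n$ times gives a polynomial-size list $\mathcal L_i$ of polynomials of polynomial degree that contains $g_i$, except with probability $2^{-n}$. Now choose $\xi_i\in\mathbb F$ uniformly, and obtain $x^{i+1}$ from $x^i$ by setting coordinate $j(i)$ to $\xi_i$.

Except with probability $\mathrm{poly}(n)/2^n$, every $\mathcal L_i$ contains $g_i$, and its distinct members take distinct values at $\xi_i$. In that case, compute $f_t(x^t)$ and work backward. The value $f_{i+1}(x^{i+1})=g_i(\xi_i)$ identifies $g_i$ in $\mathcal L_i$. Then $g_i(0)$ and $g_i(1)$ give $f_i(x^i)$. At the end we obtain $f_0$, so a PSPACE-complete problem is in BPP. □

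## References

Balaji, N.; Kiefer, S.; Novotný, P.; Pérez, G. A.; and Shirmohammadi, M. 2019. On the complexity of value iteration. In *Proc. ICALP-19*. arXiv:1807.04920.

Bertsekas, D. 2005. *Dynamic Programming and Optimal Control, Vol. 1*. Athena Scientific, 3rd edition.

Bertsekas, D., and Tsitsiklis, J. 1991. An analysis of stochastic shortest path problems. *Mathematics of Operations Research* 16(3):580–595.

Bonet, B., and Geffner, H. 2003. Faster heuristic search algorithms for planning with uncertainty and full feedback. In *Proc. IJCAI-03*, 1233–1238.

Cai, J.-Y., and Hemachandra, L. 1991. A note on enumerative counting. *Information Processing Letters* 38(4):215–219.

Chalcraft, A., and Greene, M. 1994. Train sets. *Eureka* 53:5–12.

Chatterjee, K.; Dvořák, W.; Henzinger, M.; and Svozil, A. 2021. Algorithms and conditional lower bounds for planning problems. *Artificial Intelligence* 297:103499.

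Fearnley, J., and Savani, R. 2015. The complexity of the simplex method. In *Proc. STOC-15*.

Hansen, E., and Abdoulahi, I. 2016. General error bounds in heuristic search algorithms for stochastic shortest path problems. In *Proc. AAAI-16*.

Hansen, E., and Zilberstein, S. 2001. LAO*: A heuristic search algorithm that finds solutions with loops. *Artificial Intelligence* 129(1–2).

Hartmanis, J., and Stearns, R. 1965. On the computational complexity of algorithms. *Transactions of the American Mathematical Society* 117:285–306.

Helmert, M.; Lattimore, T.; Lelis, L.; Orseau, L.; and Sturtevant, N. 2019. Iterative budgeted exponential search. In *Proc. IJCAI-19*. arXiv:1907.13062.

Impagliazzo, R., and Paturi, R. 2001. On the complexity of k-SAT. *Journal of Computer and System Sciences* 62(2):367–375.

Littman, M.; Dean, T.; and Kaelbling, L. 1995. On the complexity of solving Markov decision problems. In *Proc. UAI-95*, 394–402.

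Shen, A. 1992. IP = PSPACE: Simplified proof. *Journal of the ACM* 39(4):878–880.

Siegelmann, H., and Sontag, E. 1995. On the computational power of neural nets. *Journal of Computer and System Sciences* 50(1):132–150.

Tseng, P. 1990. Solving H-horizon, stationary Markov decision problems in time proportional to log(H). *Operations Research Letters* 9:287–297.

Williams, R. 2005. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348(2–3):357–365.
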